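# Short Proofs for Gaussian Tensor Matching

Claude

*Autonomous unpublished manuscript*

Hu's note *Proofs* states three recovery guarantees for correlated Gaussian tensors of fixed order $m\ge2$. Only the seeded guarantee, Theorem 2.3, is stated unconditionally, and we take it as the main theorem. The other two are labelled as conjectures and rest on an unproved tail bound. We keep Hu's numbering and prove the following.

- **Theorem 2.3 (main theorem).** Of order $\log^{1/(m-1)}n$ correct seeds, chosen independently of the tensors, suffice for exact recovery at any fixed correlation. The proof is one Gaussian integral and a union bound, and it can be read independently of the other proofs.
- **Theorem 2.1.** Matching by the $L_p$ distance succeeds at noise $\sigma\le c/\log n$ for $1\le p\le2$. No conjecture is needed.
- **Theorem 2.2.** For $1\le p\le2$ and suitable thresholds, high-degree seeding succeeds at noise $\sigma\le c/\log^{1/3}n$. This is Hu's rate when $m=2$ and is weaker than Hu's when $m\ge3$.
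- **Proposition 2.4.** The two conjectural statements cannot be proved as written. Hu's Theorem 2.1 is false for $2<p<\infty$, and Hu's Theorem 2.2 is false for $m\ge3$.

## 1 Problem Formulation and Model

Let $\mathcal A,\mathcal B'$ be symmetric tensors of order $m$ on the vertex set $[n]$. Their entries are indexed by multisets of $m$ vertices. The pairs $(\mathcal A(\omega),\mathcal B'(\omega))$ are independent over multisets $\omega$, and each is a standard normal pair with correlation $\rho=\sqrt{1-\sigma^2}\in(0,1)$.

We are given $\mathcal A$ and a copy $\mathcal B$ of $\mathcal B'$ relabelled by an unknown permutation $\pi^*$, and we wish to find $\pi^*$. Every algorithm below commutes with relabelling, so the proofs take $\pi^*$ to be the identity. A pair $(i,k)$ is then *true* if $i=k$ and *fake* otherwise.

## 2 Gaussian Tensor Matching

**Notations.**

1. $\|\cdot\|_p$ is the norm of $L_p(\mathbb R)$, $\Phi$ is the standard normal CDF, and $Q=1-\Phi$. "With high probability" (w.h.p.) refers to $n\to\infty$ with $m$ and $p$ fixed.
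2. Put $h=(m-1)!$. The letter $e$ in a subscript denotes a multiset of $m-1$ vertices. There are $N=\binom{n+m-2}{m-1}\sim n^{m-1}/h$ of them.
3. The multiset $e$ has $hw_e$ orderings, where $0<w_e\le1$, and $w_e=1$ if $e$ has no repeated vertex. The weights of the multisets drawn from an $s$-element set sum to $s^{m-1}/h$.

### 2.1 Matching via Empirical Distributions

The $L_p$ distance between the empirical CDFs of slice $i$ of $\mathcal A$ and slice $k$ of $\mathcal B$ is

$$d_{ik}=hn^{1-m}\|D_{ik}\|_p,\qquad D_{ik}(t)=\sum_e w_e\big(\mathbf 1\{\mathcal A_{ie}\le t\}-\mathbf 1\{\mathcal B_{ke}\le t\}\big).$$

**Algorithm 1.** Select the $n$ pairs with smallest $d_{ik}$. Return them if they form a permutation, and report an error otherwise.

**Theorem 2.1** (Guarantee for Algorithm 1). *There is a universal $c>0$ such that, for $1\le p\le2$, $\sigma\le c/\log n$ and large $n$, Algorithm 1 returns $\pi^*$ with probability at least $1-10/n$.*

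For matrices, this method and its seeded improvement are due to Ding et al. (2021). Their Section 2 sketches the Gaussian analysis through limit theorems and small ball estimates. We use two finite-sample bounds, which replace Hu's Conjecture 1.

**Lemma 1** (Correlated samples). *Let $(X_j,Y_j)$, $j\le N$, be independent normal pairs with unit variances, correlation $\rho$, and $\mathbb EX_j=\mathbb EY_j\in[-1,1]$. Let $w_j\in[0,1]$, $1\le p\le 2$, and $\max\{\sigma,(\log N)^{-3/2}\}\le\delta\le1$. For a universal $K\ge1$ and large $N$,*

$$\mathbb P\Big(\Big\|\sum_jw_j\big(\mathbf 1\{X_j\le\cdot\}-\mathbf 1\{Y_j\le\cdot\}\big)\Big\|_p>K\sqrt{N\delta}\Big)\le2e^{-1/\delta}.$$

**Lemma 2** (Small balls). *Let $X_1,\dots,X_M$ be i.i.d. $\mathcal N(\mu,1)$ and let $g$ be a fixed measurable function. For $p\ge1$ and any integer $1\le L\le M/10^4$,*

$$\mathbb P\Big(\Big\|\sum_j\mathbf 1\{X_j\le\cdot\}-g\Big\|_p\le\tfrac1{100}\sqrt{M/L}\Big)\le8e^{-L}.$$

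*Proof of Theorem 2.1.* Set $\kappa=1/(2\cdot10^4K^2)$. Suppose $\delta\to0$ and $\delta\ge\max\{\sigma,(\log n)^{-3/2}\}$. For large $n$ and $i\ne k$,

$$\mathbb P\big(\|D_{ii}\|_p>K\sqrt{N\delta}\big)\le2e^{-1/\delta},\qquad \mathbb P\big(\|D_{ik}\|_p\le K\sqrt{N\delta}\big)\le8e^{-\kappa/\delta}.\tag{1}$$

The first bound is Lemma 1. For the second, consider the $M=\binom{n-1}{m-1}\sim N$ entries $\mathcal A_{ie}$ for which $e$ has no repeated vertex and avoids $k$. They have weight one and are independent of all other entries in $D_{ik}$. Condition on those other entries and apply Lemma 2 with $L=\lceil\kappa/\delta\rceil$. Its radius is asymptotic to $\sqrt2K\sqrt{N\delta}$.

Now take $c=\kappa/3$ and $\delta=c/\log n$. By (1), every true pair is closer than every fake pair except with probability $2n\cdot n^{-3}+8n^2\cdot n^{-3}\le10/n$. $\square$

The next proof reduces a vector martingale to a scalar one. This idea is in the spirit of Pinelis (1994) and Rakhlin and Sridharan (2015).

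*Proof of Lemma 1.* Here $C$ denotes universal constants. We work in the Hilbert space with norm $\|f\|^2=\int f(t)^2e^{2|t|}dt$. This norm dominates $\|f\|_2$ and, by Cauchy–Schwarz, $\|f\|_1$. Hence it dominates $\|f\|_p$.

Let $Z_j$ be the $j$th summand. Then $|Z_j|\le\mathbf 1_I$, where $I$ is the interval between $X_j$ and $Y_j$. The midpoint of $I$ has density at most $Ce^{-4|u|}$. It is independent of $X_j-Y_j$, which is centred normal with variance at most $2\delta^2$. Therefore

$$\mathbb P\big(t\in I\,\big|\,|I|\big)\le C|I|e^{2|I|}e^{-4|t|}.$$

Integrating gives, for $\|f\|\le1$,

$$\mathbb E\|Z_j\|^2\le C\delta,\qquad \mathbb E\langle f,Z_j\rangle^2\le\mathbb E\Big[|I|\int_If(t)^2e^{4|t|}dt\Big]\le C\delta^2.\tag{2}$$

Replace $Z_j$ by zero whenever $\|Z_j\|>N^{1/8}$. Since $\|Z_j\|\le e^{\max(|X_j|,|Y_j|)}$, this changes the sum with probability at most $4Ne^{-(\frac18\log N-1)^2/2}\le e^{-1/\delta}$. The new $Z_j$ still satisfy (2). They are centred, because swapping $X_j$ and $Y_j$ changes their sign.

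Put $R=\sqrt{N\delta}$, $T_j=Z_1+\dots+Z_j$ and $\Psi_j=(R^2+\|T_j\|^2)^{1/2}$. Concavity of the square root gives

$$\Psi_j-\Psi_{j-1}\le\eta_j:=\Big\langle\frac{T_{j-1}}{\Psi_{j-1}},Z_j\Big\rangle+\frac{\|Z_j\|^2}{2R}.$$

We have $|\eta_j|\le2N^{1/8}\le\delta R$. Given the past, (2) bounds the mean of $\eta_j$ by $C\delta/R$ and its second moment by $C\delta^2+CN^{-3/4}\le 2C\delta^2$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\eta_j/(\delta R)}$ is at most $e^{C/R^2}$. Multiplying over $j$ gives $\mathbb Ee^{(\Psi_N-R)/(\delta R)}\le e^{C/\delta}$. By Markov's inequality, $\|T_N\|\le\Psi_N\le(C+2)R$ except with probability $e^{-1/\delta}$. $\square$

The next proof counts points in bins, as Ding et al. (2021) do for degree profiles.

*Proof of Lemma 2.* Translate so that $\mu=0$. Let $\Delta$ be the function inside the norm, and let $a=\frac1{100}\sqrt{M/L}\ge1$. For $u\in(0,1)$ put $t_l=(l-u)/L$, $l\in[L]$.

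If $\|\Delta\|_p\le a$, then $\int_0^1|\Delta|\le a$. Hence $\sum_l|\Delta(t_l)|\le2La$ for at least half of all $u$. By Fubini, it suffices to bound the probability of this last event by $4e^{-L}$ for each fixed $u$.

The event confines the integer vector $(\#\{j:X_j\le t_l\})_{l\le L}$ to an $\ell_1$ ball of radius $2La$. Placing unit cubes around the lattice points shows that this ball contains at most $(5La)^L/L!\le(5ea)^L$ of them.

The grid cuts $\mathbb R$ into one cell of probability at least $1/2$ and $L$ cells of probability at least $1/(7L)$. The cell counts are distributed as independent Poisson variables with total mean $M$, conditioned to sum to $M$. The conditioning event has probability at least $1/(e\sqrt M)$, and a Poisson law of mean $\lambda$ has atoms at most $\lambda^{-1/2}$. So each lattice point has probability at most $4(7L/M)^{L/2}$.

The product of the two bounds is $4(5e\sqrt7/100)^L\le4e^{-L}$. $\square$

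### 2.2 Seeded Matching

A *seed* is a bijection $\pi_0:S\to T$ between subsets of $[n]$. It is *correct* if it agrees with $\pi^*$.

**Sub-algorithm 1.** For $i\notin S$ and $k\notin T$, compute

$$H_{ik}=\sum_{\omega\in S^{m-1}}\mathcal A_{i,\omega}\mathcal B_{k,\pi_0(\omega)}.$$

Extend $\pi_0$ to a permutation $\pi_1$ that maximizes $\sum_{i\notin S}H_{i,\pi_1(i)}$. An optional clean-up returns the $n$ pairs with largest $W_{ik}=\sum_{\omega\in[n]^{m-1}}\mathcal A_{i,\omega}\mathcal B_{k,\pi_1(\omega)}$.

**Algorithm 2.** Let $a_i$ and $b_k$ be the sums of slice $i$ of $\mathcal A$ and slice $k$ of $\mathcal B$, divided by $n^{(m-1)/2}$. Given thresholds $\xi,\zeta$, form

$$\mathcal S=\{(i,k):a_i\ge\xi,\ b_k\ge\xi,\ d_{ik}\le\zeta\}.$$

If $\mathcal S$ is the graph of a seed, pass it to Sub-algorithm 1. Otherwise report an error.

As in Hu's note, the guarantees concern $\pi_1$. The clean-up is treated in Remark 3.

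**Theorem 2.2** (Guarantee for Algorithm 2). *Let $1\le p\le2$ and $\sigma\le\delta:=c/\log^{1/3}n$, where $c>0$ is a suitable universal constant. There are thresholds $\xi\sim\sqrt{2h\log n}$ and $\zeta\sim K\sqrt{h\delta/n^{m-1}}$ for which Algorithm 2 returns $\pi^*$ w.h.p.*

We first prove the main theorem, and then use it for Theorem 2.2.

**Theorem 2.3** (Guarantee for Sub-algorithm 1). *Let $\pi_0$ be a correct seed of size $s$, chosen independently of the tensors. For every $\rho\in(0,1)$,*

$$\mathbb P(\pi_1\ne\pi^*)\le n^2\exp\Big(-\frac{\rho^2s^{m-1}}{5h}\Big).$$

*In particular, if $s\ge c_0\log^{1/(m-1)}n$ with $c_0=(15h/\rho^2)^{1/(m-1)}$, then $\pi_1=\pi^*$ with probability at least $1-1/n$.*

*Proof of Theorem 2.3.* If each diagonal entry of $H$ is the strict maximum of its row, the identity is the unique optimal assignment. So fix distinct $i,k\notin S$ and write

$$H_{ik}-H_{ii}=h\sum_ew_e\,\mathcal A_{ie}(\mathcal B_{ke}-\mathcal B_{ie}),$$

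where $e$ runs over multisets drawn from $S$. The summands are independent.

Given $\mathcal A_{ie}=x$, the difference $\mathcal B_{ke}-\mathcal B_{ie}$ is normal with mean $-\rho x$ and variance at most $2$. Hence, with $x\sim\mathcal N(0,1)$ and $w=w_e\le1$,

$$\mathbb E\,e^{\frac{\rho w}2\mathcal A_{ie}(\mathcal B_{ke}-\mathcal B_{ie})}\le\mathbb E\,e^{-\frac{\rho^2w}2x^2+\frac{\rho^2w^2}4x^2}\le\mathbb E\,e^{-\frac{\rho^2w}4x^2}=\Big(1+\frac{\rho^2w}2\Big)^{-1/2}\le e^{-\rho^2w/5}.$$

The last step uses $\log(1+u/2)\ge2u/5$ on $[0,1]$. The weights sum to $s^{m-1}/h$, so Markov's inequality gives

$$\mathbb P(H_{ik}\ge H_{ii})\le\exp\Big(-\frac{\rho^2s^{m-1}}{5h}\Big).\tag{3}$$

Sum over $(i,k)$. $\square$

**Remark 1** (Earlier proofs). Hu separates all diagonal scores from all off-diagonal scores. That takes two sub-exponential estimates, two Bernstein inequalities and two tuned thresholds, and it treats entries repeated by symmetry as independent. For closely related assignment problems, Dai et al. (2019) sum over permutations using circulant determinants, and Fan et al. (2019, Theorem 3.12) use a spectral estimate.

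Comparison within a row is a known device: Dai et al. (2023) analyse it for likelihood scores. Conditioning to evaluate a Gaussian moment generating function is also standard. Applied together to $H_{ik}-H_{ii}$, they remove the need for any auxiliary lemma and accommodate the repeated entries.

**Remark 2** (The constant). For $m\ge3$ we have $c_0\le2m/\rho$, which is Hu's order $1/\rho$. For $m=2$ we have $c_0=15/\rho^2$. The last inequality in Hu's proof, $\rho>12/\sqrt c$, likewise requires $c>144/\rho^2$.

These orders cannot be improved. Dai et al. (2019, Theorem 2) show that two databases of $n$ users with $d\to\infty$ independent features of correlation $\rho$ cannot be aligned when $-\frac d2\log(1-\rho^2)\le(2-\varepsilon)\log n$. The estimator $\pi_1$ sees exactly such data, with $n-s$ users and $d\sim s^{m-1}/h$. So for fixed $\rho\le1/2$, any sufficient constant satisfies $c_0^{m-1}\ge3h/\rho^2$.

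**Remark 3** (Clean-up). If $\rho$ is bounded away from zero, the clean-up preserves $\pi^*$ w.h.p. Indeed, $W_{ik}$ computed with $\pi^*$ has mean $\rho n^{m-1}\mathbf 1\{i=k\}$. Each of its terms shares an entry pair with only $O(1)$ other terms, so its sixth central moment is $O(n^{3(m-1)})$. By Markov's inequality, all $W_{ik}$ are within $\rho n^{m-1}/3$ of their means except with probability $O(1/n)$.

*Proof of Theorem 2.2.* Let $v=\operatorname{Var}a_i$, so $v\to h$, and put $\alpha_i=a_i/\sqrt v$ and $\beta_i=b_i/\sqrt v$. For $i\ne k$, the correlation of $\alpha_i$ and $\alpha_k$ is a fixed number $r$ with $0\le r=O(1/n)$. Choose

$$c^3=\frac\kappa{16},\qquad x=\Big(2\log n-\frac\kappa{2\delta}\Big)^{1/2},\qquad\xi=x\sqrt v,\qquad\zeta=Khn^{1-m}\sqrt{N\delta}.$$

Then $ne^{-x^2/2}=e^{\kappa/(4\delta)}$. Let $S=\{i:\alpha_i,\beta_i\ge x\}$ and $\gamma=n^{-1/4}$.

**The seed is the identity on $S$.** Fix $(i,k)$ and let $\tau=\operatorname{Var}(\alpha_i+\beta_k)$. Let $\tilde{\mathbb P}$ have density proportional to $e^{2x(\alpha_i+\beta_k)/\tau}$ with respect to $\mathbb P$. For every event $E$,

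$$\mathbb P(\alpha_i\ge x,\ \beta_k\ge x,\ E)\le e^{-2x^2/\tau}\,\tilde{\mathbb P}(E).$$

This tilt preserves covariances and moves each mean by $o(1)$. If $i=k$, it moves $\mathcal A_{ie}$ and $\mathcal B_{ie}$ equally, and $\tau\le4$. If $i\ne k$, it moves the $M$ entries used in (1) equally, and $\tau=2+O(1/n)$. In both cases the corresponding bound in (1) holds under $\tilde{\mathbb P}$.

The expected number of $i\in S$ with $d_{ii}>\zeta$ is therefore at most $2e^{(\kappa/4-1)/\delta}\to0$. The expected number of fake pairs in $\mathcal S$ is at most $9n^2e^{-x^2-\kappa/\delta}=9e^{-\kappa/(2\delta)}\to0$.

**The set $S$ is large.** Realize $(\alpha_i,\beta_i)$ as $\sqrt{1-r}\,(\alpha_i',\beta_i')+\sqrt r\,(\alpha_0',\beta_0')$, where the primed pairs are i.i.d. standard normal pairs of correlation $\rho$. W.h.p. every coordinate is within $\gamma$ of its primed version. Then $|S|$ is at least a $\mathrm{Binomial}(n,q)$ variable, where

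$$q=\mathbb P(\alpha_1',\beta_1'\ge x+\gamma)\ge\tfrac12Q\big((x+\gamma)/\rho\big).$$

Since $\rho^{-2}\le1+2\delta^2$ and $\delta^2\log n=\kappa/(16\delta)$, we get $nq\gtrsim x^{-1}e^{\kappa/(8\delta)}$. Thus $|S|\ge\log^2n$ w.h.p.

**The dependence of $S$ on the data is harmless.** For $i\ne k$, recompute the degrees of the other vertices with all entries involving $i$ or $k$ omitted. Let $S^{ik}\subset[n]\setminus\{i,k\}$ be the resulting high-degree set.

Each degree changes by a centred normal variable of variance $O(1/n)$, so w.h.p. all $O(n^3)$ changes are smaller than $\gamma$. The expected number of degrees within $\gamma$ of $x$ is $O(\gamma e^{\kappa/(4\delta)})\to0$. Hence w.h.p. $S^{ik}=S$ for all distinct $i,k\notin S$.

The set $S^{ik}$ is independent of the entries involving $i$ or $k$, so (3) applies conditionally on it. A union bound leaves an additional failure probability of at most $n^2e^{-\rho^2\log^2n/(5h)}\to0$. $\square$

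### 2.3 Counterexamples

Hu states Theorem 2.1 for every finite $p$. Hu's Theorem 2.2 allows $\sigma\le c\log^{-1/(3(m-1))}n$, with any $\xi\ge c_1\log^{1/(2(m-1))}n$ and any $\zeta\le\sqrt{\sigma/n^{m-1}}$. Taken literally, this permits thresholds that leave no seeds. Part (b) below shows that the intended boundary choice fails as well.

**Proposition 2.4.** *Fix any constants $c,c_1>0$.*

*(a) If $2<p<\infty$ and $\sigma=c/\log n$, then Algorithm 1 fails w.h.p.*

*(b) If $m\ge3$, $1\le p<\infty$, $\sigma=c\log^{-1/(3(m-1))}n$, $\xi=c_1\log^{1/(2(m-1))}n$ and $\zeta=\sqrt{\sigma/n^{m-1}}$, then Algorithm 2 reports an error w.h.p.*

We neither prove nor exclude that other thresholds allow Algorithm 2 to beat the rate $\log^{-1/3}n$ when $m\ge3$.

*Proof of Proposition 2.4.* Consider a sum $\Sigma$ of $\ell$ independent centred variables, each bounded by $1$ and of variance at most $q\le1$. Jensen's inequality gives $\mathbb E|\Sigma|^p\le(\ell q)^{p/2}$ for $p\le2$. The inequality of Rosenthal (1970) gives $\mathbb E|\Sigma|^p\le C_p((\ell q)^{p/2}+\ell q)$ for $p>2$. Thus

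$$\mathbb E|\Sigma/\sqrt\ell|^p\le Cq^{1/2},\qquad\text{and}\qquad\mathbb E|\Sigma/\sqrt\ell|^p\le Cq^{p/2}\ \text{ if }\ell q\ge1.\tag{4}$$

**Independent slices.** Let $\Gamma$ be a set of $\lceil n^{1/4}\rceil$ vertices. Let $\mathcal E$ consist of the $(m-1)$-subsets of $[n]\setminus\Gamma$, and now put $M=|\mathcal E|=N(1-O(n^{-3/4}))$. For $i\in\Gamma$ define

$$U_i(t)=\frac1{\sqrt M}\sum_{e\in\mathcal E}\big(\mathbf 1\{\mathcal A_{ie}\le t\}-\Phi(t)\big),\qquad\tilde a_i=\frac1{\sqrt M}\sum_{e\in\mathcal E}\mathcal A_{ie}.$$

Define $V_i,\tilde b_i$ from $\mathcal B$ in the same way. These quadruples are i.i.d. over $i\in\Gamma$.

By (4) with $q=\Phi(t)Q(t)$, the centred terms omitted from each slice, divided by $\sqrt M$, have expected $L_p$ norm $O(n^{-3/8})$. Markov's inequality and a union bound give, w.h.p.,

$$\big\|D_{ik}/\sqrt M-(U_i-V_k)\big\|_p\le2n^{-1/16}\quad\text{for all }i,k\in\Gamma.\tag{5}$$

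Also, $a_i$ equals $(\sqrt h+o(1))\tilde a_i$ plus a centred normal variable of variance $O(n^{-3/4})$. So for $\xi\ge0$, w.h.p. every $i\in\Gamma$ with $\tilde a_i\ge\theta:=2\xi+2$ has $a_i\ge\xi$. The same holds for $b_i$.

**Close pairs.** Fix $\varepsilon\in(0,1/2)$ and suppose $0\le\xi=o(\sqrt{\log n})$. We show that w.h.p. there are $i$ and $k\ne k'$ with

$$a_i,b_k,b_{k'}\ge\xi,\qquad\|D_{ik}\|_p,\ \|D_{ik'}\|_p\le\sqrt M\log^{-1/2+\varepsilon}n.\tag{6}$$

Let $J=\lceil\log^{1-\varepsilon}n\rceil$ and cut $[-\lceil\log J\rceil,\lceil\log J\rceil]$ into intervals of length $1/J$. Approximate $U_i$ by its left endpoint value on each interval and by zero outside. By (4), the expected $p$th power of the $L_p$ error is $O(J^{-p/2}\log J)$. By Chebyshev's inequality, w.h.p. all endpoint values are at most $J$ in absolute value.

Round these values to multiples of $1/J$. It follows that $U_i$ lies w.h.p. in a fixed union of $e^{O(J\log^2J)}=n^{o(1)}$ balls of radius $2J^{-1/2}\log^2J$. For one of these balls, the event that $U_i$ lies in it and $\tilde a_i\ge0$ has probability $n^{-o(1)}$.

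Shift the sample by $\theta/\sqrt M$. This adds $\theta$ to $\tilde a_i$ and maps that ball to a ball $\mathfrak B$ of the same radius. The likelihood ratio of the shift has second moment $e^{\theta^2}$, so Cauchy–Schwarz gives

$$\mathbb P(U_i\in\mathfrak B,\ \tilde a_i\ge\theta)\ge e^{-\theta^2}n^{-o(1)}=n^{-o(1)}.$$

W.h.p. this event occurs for at least two vertices of $\Gamma$, and so does its counterpart for $\mathcal B$. Together with (5), this proves (6).

**Part (b).** Take $\varepsilon=1/4$ in (6). Then $(i,k)$ and $(i,k')$ both belong to $\mathcal S$, so $\mathcal S$ is not the graph of a seed.

**Part (a).** Take $\xi=0$ and $\varepsilon<1/2-1/p$ in (6). Then some fake pair has $\|D_{ik}\|_p=o(\sqrt M\log^{-1/p}n)$. It remains to find a true pair that is farther apart.

The integral $\sqrt M\int_0^\sigma(U_j-V_j)$ is a sum of $M$ i.i.d. symmetric variables bounded by $\sigma$. Each equals $\sigma$ when $-\sigma\le\mathcal A_{je}\le0$ and $\mathcal B_{je}>\sigma$, an event of probability at least $c'\sigma$. So each has variance at least $c'\sigma^3$. The Berry–Esseen theorem gives

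$$\mathbb P\Big(\int_0^\sigma(U_j-V_j)\ge\tfrac12\sqrt{c'\sigma^3\log n}\Big)\ge Q\big(\tfrac12\sqrt{\log n}\big)-O\big((M\sigma)^{-1/2}\big)=n^{-1/8+o(1)}.$$

W.h.p. this happens for some $j\in\Gamma$. For that $j$, Hölder's inequality and (5) give

$$\|D_{jj}\|_p\gtrsim\sqrt M\,\sigma^{1/2+1/p}\sqrt{\log n}\asymp\sqrt M\log^{-1/p}n.$$

Hence the $n$ smallest distances do not all belong to true pairs. $\square$

## References

Dai, O. E., Cullina, D., and Kiyavash, N. (2019). Database alignment with Gaussian features. In *Proceedings of AISTATS*, pages 3225–3233.

Dai, O. E., Cullina, D., and Kiyavash, N. (2023). Gaussian database alignment and Gaussian planted matching. arXiv:2307.02459.

Ding, J., Ma, Z., Wu, Y., and Xu, J. (2021). Efficient random graph matching via degree profiles. *Probability Theory and Related Fields*, 179(1):29–115.

Fan, Z., Mao, C., Wu, Y., and Xu, J. (2019). Spectral graph matching and regularized quadratic relaxations I: The Gaussian model. arXiv:1907.08880.

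Hu, J. (n.d.). Proofs. Research note.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706.

Rakhlin, A. and Sridharan, K. (2015). On equivalence of martingale tail bounds and deterministic regret inequalities. arXiv:1510.03925.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303.
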